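# Reliability of Multicast under Random Linear Network Coding: A Short Proof of the Delivery Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multicast under Random Linear Network Coding, with uniform coefficients from any finite field, any number of users, and independent packet erasures whose rates may differ between users. Tsimbalo, Tassi and Piechocki stated a lower bound on the probability that every user decodes. Their derivation rests on a correlation lemma which, as we show, is false over every finite field. We give a short, self-contained proof of the bound exactly as they stated it. Its main tools are the row echelon form, Jensen's inequality and the dimension formula for two subspaces. The same tools also prove their bound for systematic coding.

## I. Introduction

A multicast transmission succeeds only when all of its receivers, or *users*, recover the message. Under *Random Linear Network Coding* (RLNC) [1], the source sends random linear combinations of $K$ packets, and a user decodes once its coding vectors span a space of dimension $K$. Users share many of these vectors, so their decoding events are dependent.

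The decoding probability of a single user was found in [2], and in [3] for systematic RLNC. An exact formula for two users was obtained in [4], and a related two-set calculation for parity-check matrices appears in [5]. For any number $L$ of users, Tsimbalo, Tassi and Piechocki [6, Theorem 3.1] proposed a lower bound that accounts for the packets common to all users.

The derivation in [6] fixes the reception pattern, using $2^L-L-2$ auxiliary overlap counts, and asserts that the joint decoding probability is at least the product of the individual ones. This assertion is false. We know of no other proof of the bound, and hence of no valid earlier proof against which to measure ours.

Our contributions are the following:

- We give a counterexample to [6, Lemmas 3.1 and 3.2] for every field size.
- We prove [6, Theorem 3.1] under its original assumptions of uniform coefficients and independent erasures. The proof needs three elementary lemmas, and it replaces the overlap counts by $L$ nested intersections.
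- Separately, we prove the systematic bound [6, Theorem 3.2], whose derivation also relied on the false lemma.

Several ideas are borrowed. Conditioning on the rank of the common packets comes from [4], [6], and the inclusion-exclusion count comes from [6]. Our first lemma is a logarithmic relative of two known facts: forcing entries of a random matrix to zero cannot raise its full-rank probability [7], and zero sets of multilinear forms are positively correlated [8]. Applying Jensen's inequality to both $\log z$ and $z\log z$ follows the logarithmic calculus of Li and Szegedy [9]. The systematic case uses a form of Efron's monotonicity theorem [10]. We prove what we need from these sources.

Section II sets out the model and recalls the echelon form. Section III contains the counterexample and the proofs, and Section IV concludes.

## II. System Model and Background

Write $[n]=\{1,\dots,n\}$. A non-systematic $(N,K,q)$ code is a uniformly random matrix $\mathbf G\in\mathbb F_q^{K\times N}$, $N\ge K$, whose columns are the coding vectors. User $j\in[L]$ loses each packet with probability $\epsilon_j$. All erasures are independent of one another and of $\mathbf G$.

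Let $U_j\subseteq[N]$ be the set of packets received by user $j$, and let $m_j=|U_j|$. The user decodes, an event denoted by $D_j$, if the columns indexed by $U_j$ span $\mathbb F_q^K$. The *probability of successful delivery* is $P_L(\boldsymbol\epsilon)=\Pr[D_1\cap\dots\cap D_L]$.

Let $\mathbb P^{(i)}(m,K)$ be the probability that $m$ independent uniform vectors in $\mathbb F_q^K$ have rank $i$. In particular, they span with probability

$$\mathbb P(m,K)=\prod_{t=1}^{K}\left(1-q^{t-1-m}\right).\tag{1}$$

For $K\le m\le N$, let $A_m$ be the event that the first $m$ columns of $\mathbf G$ span, and let $\mathbb E_m$ denote expectation given $A_m$. Let $d(a)$ be the codimension of the span of the first $a$ columns.

A matrix $\mathbf G$ of rank $K$ factors uniquely as $\mathbf B\mathbf R$, with $\mathbf B$ invertible and $\mathbf R$ in reduced row echelon form. The same sets of columns span in $\mathbf G$ and in $\mathbf R$. If $\mathbf p=(p_1<\dots<p_K)$ are the pivot positions, then $d(a)$ is the number of pivots exceeding $a$. Given $A_m$, the matrix $\mathbf R$ is uniform among those with $p_K\le m$, and is independent of $\mathbf B$.

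The *free part* of a row of $\mathbf R$ is the vector in $\mathbb F_q^{N-K}$ left after deleting the pivot columns. Given $\mathbf p$, the free parts are independent, and the $i$-th is uniform on the subspace in which the first $p_i-i$ coordinates vanish. Consequently, $\mathbf p$ has probability proportional to $q^{-(p_1+\dots+p_K)}$.

## III. Proposed Theoretical Framework

We first show that the reception pattern cannot be held fixed.

*Example 3.1:* Let $K=2$ and $N=q+2$, and give each of $L=\binom{q+2}{2}$ users a different pair of packets. All users decode only if the $q+2$ columns are pairwise independent. This is impossible, since $\mathbb F_q^2$ has only $q+1$ lines through the origin. However, Lemmas 3.1 and 3.2 of [6] both give the positive lower bound $\mathbb P(2,2)^L$. The argument in [6, Appendix A] applies a two-matrix inequality after conditioning on other matrices being full rank, when the coding vectors are no longer independent and uniform.

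We therefore work with averages over patterns. An *avoidance function* on a finite vector space is a function $s(x)=\Pr[x\notin S]$, where $S$ is a random set that is either a subspace or empty. A *score* is a non-negative linear combination of logarithms of strictly positive avoidance functions.

*Example 3.2:* Fix $\mathbf p$, a set of rows of $\mathbf R$, and a distribution for a set $W$ of columns. The probability over $W$ that these rows are linearly independent on $W$ is an avoidance function of the free part $x$ of any one row, the others being fixed.

Indeed, fix $W$. If the row is outside the set, or its pivot lies in $W$, it takes part in no dependence and $x$ is irrelevant. Otherwise its restriction to $W$ is linear in $x$. Dependence then occurs either for all $x$, or exactly when this restriction lies in the span of the other restrictions.

### A. Non-systematic RLNC

The first lemma allows us to average over one row at a time.

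**Lemma 3.1:** Let $x$ be uniform on a finite vector space $V$, and let $\Lambda$ be a score. For every subspace $T$ and every avoidance function $\omega$,

$$\mathbb E[\Lambda\mid x\in T]\le\mathbb E[\Lambda],\tag{2}$$

$$\mathbb E[\omega e^{\Lambda}]\ge\mathbb E[\omega]\,e^{\mathbb E[\Lambda]}.\tag{3}$$

*Proof:* If $s(x)=\Pr[x\notin S]>0$ and $S_1,S_2,\dots$ are independent copies of $S$, then

$$-\log s(x)=\sum_{n\ge1}\frac1n\Pr[x\in S_1\cap\dots\cap S_n].$$

Thus $-\Lambda$ is a non-negative combination of indicators of subspaces. Every subspace $S$ satisfies $|S\cap T|/|T|=|S|/|S+T|\ge|S|/|V|$, which gives (2).

Since $1-\omega$ is also such a combination, (2) implies $\mathbb E[\omega\Lambda]\ge\mathbb E[\omega]\,\mathbb E[\Lambda]$. Jensen's inequality with weight $\omega$ now gives (3). ∎

The second lemma shows that the success of a user with few packets is favourable to a user with more.

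**Lemma 3.2:** Let $K\le m\le n\le N$, and let $\psi$ be either

(a) the fraction of $n$-element sets of columns of $\mathbf G$ that span, or

(b) $\mathbb P(n-a,d(a))$, for some $0\le a\le n$.

Then $\mathbb E_m[\log\psi]\ge\log\mathbb P(n,K)$.

*Proof:* The variable $\psi$ is the probability of $A_n$ given the multiset of columns in case (a), and given the first $a$ columns in case (b). It is therefore positive on $A_n$, and the convexity of $z\log z$ gives

$$\mathbb E_n[\log\psi]=\frac{\mathbb E[\psi\log\psi]}{\mathbb E[\psi]}\ge\log\mathbb E[\psi]=\log\mathbb P(n,K).\tag{4}$$

It remains to show that $\mathbb E_m[\log\psi]\ge\mathbb E_n[\log\psi]$. This follows from two observations.

First, the pivots $\mathbf p$ under $A_m$ and $\mathbf p'$ under $A_n$ can be coupled so that $p_i\le p_i'$ for all $i$. Draw them from right to left, starting from $p_{K+1}=m+1$ and $p'_{K+1}=n+1$. Because the pivot weights have product form, $p_i$ and $p_i'$ follow one and the same distribution, restricted to values below $p_{i+1}$ and $p_{i+1}'$ respectively. The lower cut-off gives the stochastically smaller value, so the order can be kept at every step.

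Second, moving pivots to the right cannot increase $\mathbb E[\log\psi\mid\mathbf p]$. In case (b), this is because $d(a)$ cannot decrease. In case (a), $\psi$ ignores the order of the columns, so it is the same function of the free parts for every $\mathbf p$. By Example 3.2, $\log\psi$ is a score in each free part. Moving pivots to the right confines the free parts to smaller subspaces, and (2) applies row by row. ∎

We can now prove the replacement for the false lemma.

**Lemma 3.3:** Condition on the sizes $m_1,\dots,m_L\ge K$ and on the set $U_1\cap\dots\cap U_L$. Then all users decode with probability at least $\prod_{j=1}^L\mathbb P(m_j,K)$.

*Proof:* Number the users so that $m_1$ is smallest. We prove the bound after conditioning on all of the nested sets $U_1\cap\dots\cap U_j$. Relabel the packets so that these sets are $[a_j]$, with $m_1=a_1\ge\dots\ge a_L$. Below, $j$ ranges over $2,\dots,L$.

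The conditioning only requires $U_1=[a_1]$ and $U_j\cap[a_{j-1}]=[a_j]$. Hence $U_j=[a_j]\cup W_j$, where the $W_j$ are independent, and $W_j$ is a uniform subset of $[N]\setminus[a_{j-1}]$ of size $w_j=m_j-a_j$.

The event $D_1$ is $A_{m_1}$. On this event put $d_1=d(a_1)=0$ and $d_j=d(a_j)$, so that $d_{j-1}\le d_j\le m_1-a_j\le w_j$. Let $s_j(t)$ be the probability, over $W_j$, that the bottom $t$ rows of $\mathbf R$ are independent on $W_j$. The first $a_j$ columns of $\mathbf R$ span the first $K-d_j$ coordinates, so user $j$ decodes with probability $s_j(d_j)$ given $\mathbf R$. We must therefore show that

$$\mathbb E_{m_1}\Big[\prod_j s_j(d_j)\Big]\ge\prod_j\mathbb P(m_j,K).\tag{5}$$

*Averaging over the rows.* Fix $\mathbf p$ and number the rows from the bottom. We have $s_j(d_{j-1})>0$, because $W_j$ may contain the pivots of all the rows concerned. Put

$$\Lambda=\sum_j\log s_j(d_{j-1}),\qquad \omega_t=\frac{s_j(t)}{s_j(t-1)}\quad\text{for }d_{j-1}<t\le d_j,$$

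with $0/0=1$. Then $\prod_js_j(d_j)=e^\Lambda\,\omega_1\cdots\omega_{d_L}$.

The factor $\omega_t$ depends only on rows $1,\dots,t$. It is an avoidance function of the free part of row $t$, by Example 3.2 with $W_j$ conditioned to keep the lower rows independent. Its mean over row $t$ is $1-q^{t-1-w_j}$, or $1$ in the case $0/0$. To see this, add a uniform combination of the lower rows to row $t$. This does not affect independence, and it makes the row uniform on all columns to the right of its pivot. These columns include $W_j$, since $t>d_{j-1}$.

By Example 3.2, $\Lambda$ is a score in each free part, and it remains so when other rows are averaged out. Applying (3) to rows $d_L,\dots,1$ in turn and using (1), we obtain

$$\mathbb E\Big[\prod_j s_j(d_j)\Bigm|\mathbf p\Big]\ge e^{\mathbb E[\Lambda\mid\mathbf p]}\prod_j\frac{\mathbb P(w_j,d_j)}{\mathbb P(w_j,d_{j-1})}.\tag{6}$$

*Averaging over the pivots.* By (6) and Jensen's inequality, the logarithm of the left side of (5) is at least

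$$\sum_j\mathbb E_{m_1}\big[\log\mathbb P(w_j,d_j)\big]+\sum_j\mathbb E_{m_1}\Big[\log\frac{s_j(d_{j-1})}{\mathbb P(w_j,d_{j-1})}\Big].\tag{7}$$

The first sum is at least $\sum_j\log\mathbb P(m_j,K)$, by Lemma 3.2(b) with $(m,n,a)=(m_1,m_j,a_j)$.

For a term of the second sum, write $b=a_{j-1}$ and condition on $d_{j-1}=k$. The case $k=0$ contributes zero. Otherwise, the bottom right $k\times(N-b)$ block of $\mathbf R$ is uniform among reduced echelon matrices with $k$ pivots in the first $m_1-b$ columns, since each has equally many completions to $\mathbf R$. Moreover, $s_j(k)$ is the fraction of its $w_j$-element column sets that span. As $k\le m_1-b\le w_j\le N-b$, Lemma 3.2(a) shows that the term is non-negative. This proves (5). ∎

The bound of [6] follows.

**Theorem 3.1:** For a non-systematic $(N,K,q)$ code and $L$ users with independent erasures of arbitrary rates $\boldsymbol\epsilon$,

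$$P_L(\boldsymbol\epsilon)\ge\sum_{\mathbf m}\varphi_L(\mathbf m,N,\boldsymbol\epsilon)\sum_\mu\alpha_L(\mathbf m,\mu;N)\,\tilde{\mathbb P}_L(\mathbf m,\mu;K),\tag{8}$$

where

$$\varphi_L(\mathbf m,N,\boldsymbol\epsilon)=\prod_{j=1}^L(1-\epsilon_j)^{m_j}\epsilon_j^{N-m_j},$$

$$\alpha_L(\mathbf m,\mu;N)=\binom N\mu\sum_{l=0}^{\min_j(m_j-\mu)}(-1)^l\binom{N-\mu}{l}\prod_{j=1}^L\binom{N-\mu-l}{m_j-\mu-l},$$

$$\tilde{\mathbb P}_L(\mathbf m,\mu;K)=\sum_i\mathbb P^{(i)}(\mu,K)\prod_{j=1}^L\mathbb P(m_j-\mu,K-i).$$

Here each $m_j$ runs from $K$ to $N$, the index $\mu$ runs from $\max(0,\sum_jm_j-(L-1)N)$ to $\min_jm_j$, and $i$ runs from $\max(0,K+\mu-\min_jm_j)$ to $\min(\mu,K)$.

*Proof:* The product in $\alpha_L$ counts the tuples $(U_1,\dots,U_L)$ of sizes $\mathbf m$ whose intersection contains a given set of $\mu+l$ packets. By inclusion-exclusion, $\alpha_L$ counts those whose intersection $I$ has exactly $\mu$ elements. Each has probability $\varphi_L$.

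Condition on $\mathbf m$, on $I$, and on the columns indexed by $I$. These columns have rank $i$ with probability $\mathbb P^{(i)}(\mu,K)$. Modulo their span, the other columns are independent and uniform in dimension $K-i$. The sets $U_j\setminus I$ form a uniform tuple with sizes $m_j-\mu$ and empty intersection.

For $i$ in the stated range, $m_j-\mu\ge K-i$. By Lemma 3.3, or trivially if $i=K$, all users then decode with probability at least $\prod_j\mathbb P(m_j-\mu,K-i)$. Averaging gives (8). ∎

*Remark 3.1:* Averaging Lemma 3.3 directly also gives the familiar product bound $P_L(\boldsymbol\epsilon)\ge\prod_{j=1}^L\Pr[D_j]$.

### B. Systematic RLNC

This subsection is not needed for Theorem 3.1. A systematic code has $\mathbf G=[\,\mathbf I_K\ \ \mathbf X\,]$ with $\mathbf X$ uniform. Let $P_L^*(\boldsymbol\epsilon)$ be its probability of successful delivery, and let $P^*(\epsilon_j)=\Pr[D_j]$.

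**Theorem 3.2:** For a systematic $(N,K,q)$ code and independent erasures of arbitrary rates, $P_L^*(\boldsymbol\epsilon)\ge\prod_{j=1}^LP^*(\epsilon_j)$.

*Proof:* By continuity and relabelling, assume $0<\epsilon_j\le\epsilon_1<1$. Put $\psi_j=\Pr[D_j\mid\mathbf X]>0$. The users are independent given $\mathbf X$, so $P_L^*(\boldsymbol\epsilon)=P^*(\epsilon_1)\,\mathbb E[\prod_{j\ge2}\psi_j\mid D_1]$. As in (4), $\mathbb E[\log\psi_j\mid D_j]\ge\log P^*(\epsilon_j)$. By Jensen's inequality, it suffices to prove

$$\mathbb E[\log\psi_j\mid D_1]\ge\mathbb E[\log\psi_j\mid D_j].\tag{9}$$

A user with $h$ systematic and $c$ non-systematic packets decodes exactly when the corresponding $(K-h)\times c$ submatrix of $\mathbf X$ has independent rows. Hence $\log\psi_j$ is a score in each row and in each column of $\mathbf X$, and is invariant under row and column permutations. For $h+c\ge K$, let $F(h,c)$ be its mean given that the top left $(K-h)\times c$ submatrix has independent rows. Then $F$ is non-increasing in both arguments:

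- Lowering $h$ by one conditions a further row to avoid a subspace of fixed codimension. The law of the other rows is unchanged, so by (2) the mean cannot decrease.
- To vary $c$, factor the top $K-h$ rows as $\mathbf B\mathbf R$ and move the pivot columns of $\mathbf X$ to the front. Given $\mathbf B$ and the pivots, the law of these columns does not depend on the pivots. The other columns of $\mathbf X$ are independent and uniform on subspaces that shrink as the pivots move right. Apply (2) column by column, together with the coupling in Lemma 3.2.

Given $D_l$, the counts $(h,c)$ of user $l$, with $m=h+c\ge K$, have probability proportional to

$$\frac{u(h)\,v(c)}{\mathbb P(m-K,m-K)}\Big(\frac{1-\epsilon_l}{\epsilon_l}\Big)^{m},\qquad u(h)=\binom Kh,\quad v(c)=\binom{N-K}{c}\mathbb P(c,c).$$

So $m$ is stochastically no larger for $l=1$ than for $l=j$, while the law of $(h,c)$ given $m$ does not depend on $l$. It remains to show that $\mathbb E[F\mid m]$ is non-increasing, which is an instance of Efron's theorem [10].

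Both $u$ and $v$ are log-concave, the latter because $v(c)/v(c-1)=(N-K-c+1)(1-q^{-c})/c$ decreases. Thus the likelihood ratio $v(m+1-h)/v(m-h)$ is non-decreasing in $h$, and $h$ increases stochastically with $m$. By the same argument with $u$, so does $c=m-h$. Coupling the values of $h$ for $m$ and $m+1$ by their quantiles therefore raises $h$ by $0$ or $1$. Neither $h$ nor $c$ decreases, so $F$ does not increase, and (9) follows. ∎

## IV. Conclusions and Future Work

Both delivery bounds of [6] hold as stated, for uniform coefficients and independent erasures. The product inequality behind them fails for a fixed reception pattern. For non-systematic codes it becomes true when only the numbers of received packets and the set of common packets are fixed, and this is all that Theorem 3.1 requires. It remains open here which models of dependent erasures admit similar bounds.
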